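# Computing Transmission Coefficients of Cubic-Lattice Proteins Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Roadmap methods aim to replace long simulations of a protein by a small graph from which transmission coefficients can be read off. We show that this aim has a worst-case limit in the classical kinetic model, a self-avoiding chain on the cubic lattice driven by end, corner and crankshaft moves. Given an H-P sequence and a starting conformation, it is PSPACE-complete to decide whether the transmission coefficient is 0 or 1. Here "folded" means minimum energy and "unfolded" means no H-H contact. The result holds at every positive temperature, even when the starting conformation is reachable from the extended chain. Hence roadmaps of polynomial size cannot answer all such queries efficiently unless PSPACE ⊆ P/poly, however long their construction takes. We also prove that it is PSPACE-complete to decide whether the extended chain can fold into a given structure at all, and that a shortest folding pathway of an n-residue chain can need 2^{n^{Ω(1)}} moves. Finally, hardness persists for an ergodic move set if a long-range pair potential is allowed and both macrostates are given conformations.

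## 1. Introduction

The transmission coefficient of a conformation is the probability that a protein started there folds before it unfolds. Du et al. [DPG+98] proposed it as a transition coordinate, studied it on lattice chains, and warned that it is very expensive to compute. Apaydin et al. [ABG+02] responded with Stochastic Roadmap Simulation (SRS). SRS samples a graph of conformations once and obtains the coefficients of all its nodes from one linear system. Their convergence theorem concerns the equilibrium distribution. Their evidence on kinetics is experimental and low-dimensional, and they ask for sampling strategies that work in high dimensions.

Behind this request lies a basic question. Suppose that the equilibrium problem were completely solved, so that native states, partition functions and Boltzmann samples were free. Would folding kinetics then be tractable? Does a small and accurate roadmap even exist?

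We answer both questions negatively in the worst case, under standard complexity assumptions. Finding the minimum energy in the H-P lattice model is NP-complete [BL98, CGP+98], and its equilibrium probabilities reduce to counting problems in #P. We show that kinetic queries on the cubic lattice, with the standard local moves, capture all of PSPACE.

The closest earlier work on this model is that of Madras and Sokal [MS87]. They used tightly packed, immobile conformations to prove that every finite set of local, length-preserving moves is nonergodic. Our scaffold borrows their idea of freezing a chain by packing it. Guyeux et al. [GCBB13] asked how restricting attention to conformations reachable from the straight chain, in their case by planar pivots, affects the folding problem. Alt et al. [AKRW04] proved PSPACE-completeness of continuous reconfiguration between two positions of a polygonal chain in space, with freely chosen link lengths. Hardness is also known for energy barriers of RNA secondary structures [MTSC11] and for systems of many DNA strands [TC12]. To our knowledge, the complexity of reachability and of transmission coefficients for a single lattice chain was open. The logical part of our reduction follows sliding tokens and constraint logic [HD05] and the reconfiguration of Boolean assignments [GKMP09].

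Our main contribution is a single self-avoiding chain that carries out an arbitrary polynomial-space computation. It is held together by excluded volume alone, and it can unravel completely once the computation releases it. We define the model (Section 2) and state the results (Section 3). We then describe the chain (Section 4) and discuss the scope of the results (Section 5). Proofs are in the appendices.

## 2. Lattice Monte Carlo simulation

### 2.1 Conformation space

A *conformation* of n residues is a sequence v = (v₁,…,vₙ) of distinct sites of Z³ in which consecutive sites are adjacent. We identify conformations that differ by a symmetry of the lattice. The *extended* conformation is the straight one.

In the H-P model [LD89] each residue is labelled H or P. The energy is minus the number of *H-H contacts*, which are pairs of H residues that are adjacent in space but not along the chain.

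### 2.2 Moves

The *standard moves* [VS62, SO94] are listed below. Each requires its target sites to be vacant.

- An *end move* takes an end residue to any other site adjacent to its chain neighbor.
- A *corner move* takes a residue vᵢ at a right-angle bend to vᵢ₋₁ + vᵢ₊₁ − vᵢ.
- A *crankshaft move* applies when four consecutive residues form a unit square. It rotates the middle two by 90° about the axis through the outer two.

All our results hold whether or not 180° crankshaft rotations are also allowed.

The simulation proposes moves symmetrically, each with probability at least n^{−O(1)}. It accepts a move with probability min(1, exp(−ΔE/k_BT)). Energies are finite and T > 0, so every possible move has positive probability. The *class* of v is the set of conformations reachable from v. Since moves are reversible, the classes partition the conformation space, and the simulation almost surely visits every member of its class.

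### 2.3 Transmission coefficients

Given disjoint macrostates 𝓕 (folded) and 𝓤 (unfolded), let τ(v) be the probability that the simulation started at v enters 𝓕 without having entered 𝓤.

## 3. Complexity of kinetic queries

The simplest kinetic question is whether a structure can be formed at all.

**THEOREM 1.** *Under the standard moves, it is PSPACE-complete to decide whether a given conformation is reachable from the extended one. Moreover, there is a c > 0 such that, for infinitely many n, some reachable conformation of n residues is at least 2^{n^c} moves away from the extended one.*

In [ABG+02] the two macrostates are centered on a given native structure and on the extended chain. With these two conformations as targets, hardness does not depend on the energy function.

**THEOREM 2.** *For every language 𝓛 in PSPACE, there is a polynomial-time map from words w to pairs of conformations (v, v′) with the following property. Let 𝓕 = {v′}, and let 𝓤 consist of the extended conformation. Under the standard moves, for every finite energy function and every T > 0, the simulation from v almost surely reaches 𝓕 ∪ 𝓤, and*

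  *τ(v) = 1 if w ∈ 𝓛,  τ(v) = 0 if w ∉ 𝓛.*

In Theorem 2 only one target is reachable. In the next theorem both are, and everything takes place in the class of the extended chain.

**THEOREM 3.** *In the H-P model, let 𝓕 be the set of minimum-energy conformations and 𝓤 the set of conformations with no H-H contact. For every 𝓛 in PSPACE, there is a polynomial-time map from words w to an H-P sequence and a conformation v such that, under the standard moves:*

1. *the sequence has three H residues and depends only on the length of w;*
2. *the class of v contains the extended conformation and a member of 𝓕;*
3. *for every T > 0, τ(v) = 1 if w ∈ 𝓛 and τ(v) = 0 otherwise.*

One may still suspect that a better move set removes the difficulty. A *pivot move* applies a lattice symmetry fixing vᵢ to all residues after i. Pivot moves connect the whole conformation space [MS88]. A *distance potential* is specified by a reference conformation and a set of residues. It counts the pairs in that set whose distance differs from its reference value.

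**THEOREM 4.** *Fix T > 0 and k. Enlarge the standard moves by all pivot moves and by any further moves confined to k consecutive residues. Given a distance potential, a starting conformation, and macrostates consisting of one conformation each, it is PSPACE-hard to distinguish τ ≥ 1 − e^{−Ω(n)} from τ ≤ e^{−Ω(n)}.*

The matching upper bound is routine.

**PROPOSITION 5.** *Suppose that |E|/k_BT is polynomially bounded, that transition probabilities can be computed to b bits in time polynomial in n and b, and that membership in 𝓕 and 𝓤 is decidable in polynomial space. Then τ can be computed to within 2^{−b} in space polynomial in n and b.*

PROOFS. See Appendix B.

Theorem 3 limits every method that builds a model first and answers queries afterwards.

**COROLLARY 6.** *Consider estimating τ(v) to within 1/3 in the setting of Theorem 3, for every v in the class of the extended conformation.*

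*(a) If each sequence has a data structure of polynomial size from which one fixed polynomial-time algorithm obtains these estimates, then PSPACE ⊆ P/poly.*

*(b) If a deterministic polynomial-time algorithm with a #P oracle obtains them, then PSPACE = P^{#P}.*

PROOF. Such an estimate decides whether w ∈ 𝓛. In (a), the data structure depends only on the length of w, so it can serve as advice. ∎

Part (a) places no restriction on how a roadmap is sampled or weighted. The oracle in part (b) counts the conformations at each energy level in any efficiently recognizable set, so it supplies exact equilibrium information.

## 4. Chain construction

The chain fills a box, apart from a cavity. Two banks of hairpins face each other across the cavity, and a sleeve wound around the box holds them in place. Some hairpins carry a *flap* of two residues that can turn like a crankshaft. The flaps compute by obstructing one another. One flap also keeps the end of the chain from escaping.

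### 4.1 The scaffold

Fix integers h ≥ 4 and K ≥ 3, and put

 W = 16(h + K),  Z = K(2h + 2).

The *core* is [0, 2W] × [0, W] × [0, Z], with coordinates (x, y, z). We call y the *row* and z the *layer*.

Layer z has a gap l_z ≤ x ≤ r_z. Write z = i(2h+2) + t with 0 ≤ t ≤ 2h+1, and let mᵢ = W + 2 + 2(K − i). Define

 l_z = mᵢ − min(t, 2h−t) and r_z = mᵢ + min(t, 2h−t)  if t ≤ 2h,

 l_z = r_z = mᵢ − 1  if t = 2h+1.

All gaps lie in W/2 ≤ x ≤ 3W/2, the top gap is l_Z = r_Z = W+2, and

 |l_{z+1} − l_z| = |r_{z+1} − r_z| = 1.  (1)

**Layers.** In an even layer the chain takes the following route (Figure 1).

1. It starts at (x, y) = (0, 0). For j = 0, 2, …, W−2, it runs along row j to x = l_z − 1, returns along row j+1 to x = 0, and steps to row j+2.
2. It runs along row W to x = 2W−1.
3. For j = W−2, W−4, …, 0, it steps to row j+1, runs to x = r_z + 1, and returns along row j to x = 2W−1.
4. It steps to (2W, 0) and runs straight to (2W, W).

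```
row W  +-------------------+  end
       |                   |   |
       +------+     +------+   |
              |     |          |
       +------+     +------+   |
       |                   |   |
       +------+     +------+   |
              |     |          |
row 0  start--+     +----------+
```
*Figure 1: An even layer, drawn with five rows.*

In an odd layer we draw this route for the gap [2W − r_z, 2W − l_z] and apply the half-turn (x, y) ↦ (2W − x, W − y). The result has gap [l_z, r_z] and leads from (2W, W) to (0, 0). Vertical bonds join layers 0, 1, …, Z in order.

Thus layer z consists of *lanes* {j, j+1} with j ≡ z (mod 2), and one unbroken row, which is row W or row 0. Each lane has a left and a right *inner hairpin*, with tips at x = l_z − 1 and x = r_z + 1.

**The first end.** We alter the beginning of layer 0. The chain starts at (1,1,0), runs along row 1 to x = l₀ − 1, returns along row 0 to (0,0,0), and passes through (0,1,0) to (0,2,0). It then continues as above.

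**The sleeve.** Consider the boundary cycle of the rectangle [−1, 2W+1] × [−1, Z+1] in the (x, z) plane. Orient it so that x increases along the top, and number its sites cyclically with (2W+1, Z) as site 0.

From (2W, W, Z) the chain steps to site 0 of this cycle in row W. For i = 0, …, W, it traverses the whole cycle in row W−i, from site −i to site −i−1. If i < W, it then steps to row W−i−1. The sleeve ends at (W+1, 0, Z+1).

**The last end.** In layer Z we shorten the left hairpins of lanes {0,1} and {2,3} so that their tips lie at x = W. After the sleeve the chain finishes with

 (W+1, 0, Z), (W+1, 1, Z), (W+1, 2, Z).

We call (W+2, 1, Z) the *key site*.

This chain is the *scaffold*. It occupies every site of the box [−1, 2W+1] × [0, W] × [−1, Z+1] except the gaps in the lanes and one *spare site*, (W+1, 3, Z).

### 4.2 Flaps

To install a flap on an inner hairpin, we insert two new residues between its two tip residues. The old tip becomes the flap's *axis*. We do this only in lanes that avoid rows 0 and W, and never on a left hairpin of layer Z.

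The lines x = l_z and x = r_z in layer z are its left and right *grooves*. A left flap of layer z stays in its own two rows and has the following *slots*:

- its *front* slot, in the left groove of layer z;
- an *up* slot in the left groove of layer z+1, if l_{z+1} = l_z − 1;
- a *down* slot in the left groove of layer z−1, if l_{z−1} = l_z − 1.

Right flaps are symmetric, with the condition r_{z±1} = r_z + 1. Every other position around the axis is occupied by the scaffold. The up and down slots are each one 90° crankshaft move from the front slot.

A *placement* is a conformation obtained by putting the flaps in pairwise disjoint slots.

For 0 ≤ i < K, *chamber* i consists of the layers i(2h+2) + t with 1 ≤ t ≤ 2h−1. Its left and right grooves are distinct, so we speak of its two *walls*. For 1 ≤ i ≤ K, *neck* i consists of the three layers just above chamber i−1. Each of these has a single groove, named c₀, c₁, c₂ from below.

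Write A_L, A_R for the grooves just below a neck, and B_L, B_R for those just above it. Write L_s, R_s for left and right flaps in the layer of c_s. Their slots, from lowest to highest, lie in the following grooves (Figure 2).

| Flap | Grooves | Flap | Grooves |
|---|---|---|---|
| L₂ | c₂, B_L | R₂ | c₁, c₂, B_R |
| L₁ | c₁, c₂ | R₁ | c₀, c₁ |
| L₀ | A_L, c₀, c₁ | R₀ | A_R, c₀ |

```
##  BL  ..  BR  ##  ##  ##
##  L2  c2  R2  ##  ##  ##
##  ##  L1  c1  R1  ##  ##
##  ##  ##  L0  c0  R0  ##
##  ##  ##  AL  ..  AR  ##
```
*Figure 2: A neck in the (x, z) plane. L and R mark the axes of possible flaps.*

Neck K has no B grooves. We regard layer 0 as neck 0, in which only c₂, B_L and B_R exist.

### 4.3 Wiring

A *switch system* consists of:

- switches, each with two or three *positions* arranged in a line;
- *conflicts*, each a pair of positions of different switches;
- one distinguished *lock position*.A *state* gives every switch a position. It is *legal* if no conflict has both of its positions occupied. A *step* passes between legal states by moving one switch to an adjacent position.

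We realize a switch system with flaps. A *track* is a row a ≡ 2 (mod 4). A neck flap is *on track a* if its lane contains row a. Two flaps on one track cannot occupy the same groove, and flaps on different tracks never meet. We choose h at least 2 larger than every track used. There are two building blocks.

A *passage* through a neck consists of four flaps on one track: an entry flap L₀ or R₀, then R₁, then L₁, then an exit flap L₂ or R₂. They lead along the grooves A, c₀, c₁, c₂, B. A passage can join either wall below to either wall above.

A *cable* crosses a chamber on one wall, from track a below to track b above. For each t ≠ h with 1 ≤ t ≤ 2h−1, it has a flap in the t-th layer of the chamber, in the lane {j_t, j_t + 1}, where

 j_t = median(a − t, b − (t mod 2), a + t).  (2)

Each cable flap has exactly two slots. They are in grooves t and t+1 of the wall if t < h, and in grooves t−1 and t if t > h.

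A position has one *demand* for each conflict containing it, and one more if it is the lock position. Each demand receives a *wire* from its switch to neck K.

**Stage 1: switches.** The s-th switch sits in neck 1 on track a = 8s − 6. A two-position switch is the flap L₁, with positions c₁, c₂. A three-position switch is the flap R₂, with positions c₁, c₂, B_R. We lead each position to the bottom of chamber 1.

- Position B_R is already there.
- Position c₂ continues through L₂ on track a.
- Position c₁ continues through R₁ and R₀, then down a cable on the right wall of chamber 0, then through R₂ and L₂ of neck 0, all on track a. It returns up a cable on the left wall to track a+4, and takes a passage through neck 1 to the left wall.

**Stage 2: branching.** Give each demand its own track 2, 6, 10, … in neck 2, in nondecreasing order of the track on which its position enters chamber 1. Join the two tracks by a cable on the wall by which the position enters. Cables of the same position may share flaps.

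**Stage 3: sorting.** Every wire has a passage in each of necks 2, …, K−1. A chamber can exchange two neighboring wires: one uses the right wall, and all the others use the left wall. With polynomially many chambers, we bring the lock wire to track 2 and the two wires of each conflict to neighboring tracks. This determines K.

**Stage 4: terminals.** In chamber K−1, the two wires of a conflict use opposite walls and run to the smaller of their two tracks. They end with the *terminal* flaps L₀ and R₀ of neck K. On that track we also install a *plug*, consisting of L₁ and R₂. The lock wire uses the right wall and ends with R₀, R₁, L₁ on track 2. The up slot of this last flap contains the key site.

The construction takes polynomial time. Every wire flap leads from one groove to the next along its wire. We call the corresponding slots *near* and *far*, as seen from the switch. The union of the wires of a position, including its Stage 1 part, is the *net* of that position.

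For a legal state σ, the *normal arrangement* N(σ) is defined as follows. The switch flaps are set according to σ. The nets of occupied positions are in their far slots, and all other nets are in their near slots. The plugs are in their front slots.

Three lemmas describe the motion of the chain.

**LEMMA 7.** *A standard move from a placement either takes one flap to another of its slots or takes the last residue to the key site.*

**LEMMA 8.** *(a) In every placement, the switch flaps form a legal state. If the lock position is occupied, so is the key site.*

*(b) Every N(σ) is a placement. If σ and σ′ differ by a step, then N(σ) and N(σ′) are joined by 90° moves of flaps.*

**LEMMA 9.** *If the lock position is unoccupied in a legal state σ, then standard moves take N(σ) to the extended conformation.*

PROOFS. See Appendix A.

## 5. Discussion

In the worst case, no improvement in sampling can make a roadmap for cubic-lattice proteins small, accurate and quick to query, unless PSPACE ⊆ P/poly. There is also an unconditional limit. By Theorem 1, a roadmap whose edges each stand for polynomially many standard moves can need 2^{n^{Ω(1)}} nodes merely to contain one pathway to a given structure.

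The obstacle is not the one that SRS was designed to avoid. The energies in Theorem 3 take only the values 0, −1 and −2, so there are no deep local minima. The difficulty comes from excluded volume.

Our instances are engineered, and a conformation is always part of the input. We prove nothing about typical or natural proteins, for which roadmaps may work well. The results suggest that guarantees for such proteins must exploit their particular structure.

Several questions remain. Is estimating the folding time from the extended chain PSPACE-hard when only the sequence is given? Do Theorems 1–3 hold on the square lattice? Does Theorem 4 hold with short-range contact energies at a fixed temperature?

## Appendix

## A. Proofs of Lemmas 7–9

### A.1 Proof of Lemma 7

*End moves.* The second residue is at (2,1,0), and all six neighboring sites belong to the scaffold. The next-to-last residue is at (W+1, 1, Z). Its only neighboring site outside the scaffold is the key site.

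*Corner moves.* The target of a corner move lies in the bounding box of three residues, hence in our box. There are five kinds of bends.

1. At a bend with x ≤ 1 or x ≥ 2W−1, the target is far from the gaps and the spare site, so it is occupied.
2. Where the sleeve changes rows, the target is another site of the sleeve.
3. The bends at (W+1, 0, Z+1) and (W+1, 0, Z) have the targets (W, 0, Z) and (W+1, 1, Z+1). Both are occupied.
4. A flap residue, or a tip residue of an inner hairpin without a flap, is one of the middle two of four consecutive residues forming a unit square. Its target is another of the four.
5. An axis residue of a left flap that is up or down has its target at x = l_z − 2 in layer z±1. By (1), this is not in a gap. It is not the spare site, because no flap of layer Z−1 uses row 3. For right flaps the target has x = r_z + 2, and (1) applies again.

So no corner move is possible.

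*Crankshaft moves.* Four consecutive residues form a square only at flaps and at hairpins within a layer. A hairpin without a flap cannot turn by 180°, since it would land on its own arms. A 90° turn puts its tip directly above or below the last pair of arm residues.

For hairpins at the outer ends of the rows, these sites belong to the scaffold. For inner hairpins they have x ≤ l_z − 2 or x = r_z + 2. By (1) they are not in a gap, and at most one of the two is the spare site. Hence only flaps can turn, and only into their slots. ∎

### A.2 Proof of Lemma 8

We first determine which slots overlap. Formula (2) gives j_t ≡ t (mod 2) and |j_{t+1} − j_t| = 1. It also gives j₀ = a, and j_t = b − (t mod 2) for t ≥ h−1. In particular j_{h−1} = j_{h+1} and j_{2h} = b. So successive flaps of a cable, including the neck flaps at its ends, share a row. Along every wire, the far slot of a flap therefore overlaps the near slot of the next. The slot of a switch position overlaps the near slot of the first flap of each of its wires.

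Two cables on one wall of a chamber either are Stage 2 cables of the same position or can be named so that a′ ≥ a+4 and b′ ≥ b+4. In the second case (2) gives j′_t ≥ j_t + 4 for all t, so their slots are disjoint.

Number the flaps of each wire by their *depth*, counted from the switch. A shared flap has the same depth in all its wires, and distinct flaps in the same layer of a wall have disjoint rows. Among switch slots, near slots and far slots, the only overlaps are therefore:

(i) a switch position and near slots of depth 1 in its net;

(ii) far slots of depth d and near slots of depth d+1 in one net;

(iii) the far slots of the two terminals of a conflict.

The slots of a plug meet none of these slots.

(a) Suppose that position p is occupied. We show, along each wire of p, that the last flap is in its far slot.

A flap with two slots whose near slot is obstructed must be in its far slot. If the near slot of the entry flap of a passage is obstructed, the four flaps of the passage must occupy distinct grooves among c₀, c₁, c₂, B. Only the exit flap can use B, so it is in its far slot. Finally, the two flaps of a plug are confined to c₁ and c₂ and so fill both. A terminal L₀ therefore cannot use c₁.

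This proves the claim. By (iii), conflicting positions cannot both be occupied. Applied to the lock wire, the claim shows that the key site is occupied whenever the lock position is.

(b) None of the overlaps (i)–(iii) occurs in N(σ) when σ is legal. Suppose that a step moves a switch from p to p′. All positions in conflict with p′ are unoccupied, so their nets are in the near slots.

Move the net of p′ to its far slots in order of decreasing depth. Turn the switch flap from p to p′. Then move the net of p to its near slots in order of increasing depth. By (i)–(iii) each target is vacant when it is needed, and each move is a 90° rotation. The result is N(σ′). ∎

### A.3 Proof of Lemma 9

We use one operation repeatedly. Let e be a unit lattice vector. Suppose that:

- the residues from i to n form a straight ray in direction e, which is trivially true for i = n;
- vᵢ − vᵢ₋₁ ≠ −e;
- no residue before i−1 lies on the half-line from vᵢ₋₁ in direction e.

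Then we can extend the ray back to residue i−1. If vᵢ − vᵢ₋₁ = e, there is nothing to do. Otherwise, corner moves take residues i, i+1, …, n−1 in turn to vᵢ₋₁ + e, vᵢ₋₁ + 2e, …, and an end move finishes the ray. We call this *peeling in direction e*.

*Freeing the end.* In N(σ) the last flap of the lock wire is in its front slot, so the key site is vacant. Move the last residue there. A corner move takes the next-to-last residue to (W+2, 0, Z). An end move then takes the last residue to (W+2, −1, Z), outside the box.

*Removing the sleeve.* Peel in direction −y, back to the first residue of the sleeve. The row never increases along this part of the chain. A half-line in direction −y from a sleeve site misses the core, and one from row 0 leaves the box at once. So the conditions for peeling hold throughout.

The removed residues now lie on the line x = 2W+1, z = Z. Start again from the last residue and peel upward, until the ray starts at (2W, W, Z), the last residue of layer Z.

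*Removing a layer.* Suppose that everything after layer z has become a vertical ray from the last residue of that layer. Suppose also that the flaps of layers 0, …, z are still as in N(σ).

First we turn every flap of layer z upward. The sites above its axis are now vacant, whether or not they formed a slot. Begin with the flaps that are in their front slots. Then take the flaps that are down, one at a time, through the front slot to the top.

This could be obstructed only by a flap of layer z−1 in its up slot. The only layers that both receive flaps from below and have flaps with down slots are those of c₁ and c₂ in a neck. An obstruction would thus require L₀ in c₁, or else R₂ in c₁ together with L₁ on the same track. In a normal arrangement L₀ is never in c₁. The flap R₂ is in c₁ only when it is a switch, and then its track has no L₁ in that neck. So there is no obstruction.

Now peel layer z upward. Apart from the ray, the only residues above the layer are its flaps, each directly over its own axis. Peeling therefore proceeds until it approaches a flap.

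By symmetry, consider a left flap whose hairpin runs out along row j and returns along row j+1. Put x = l_z − 1. Peel until the ray starts at (x−1, j+1, z). The four consecutive residues

 (x, j+1, z+1), (x, j+1, z), (x−1, j+1, z), (x−1, j+1, z+1)

form a square. Rotate the middle two to (x, j+2, z+1) and (x−1, j+2, z+1). These sites are vacant: only the flap of the next lane could have occupied one of them, and it has already been peeled.

This part of the chain now has no downward bond and no earlier residue above it. Peeling continues past the flap, and in the same way through the whole layer.

Induction from z = Z down to z = 0 turns the chain into a vertical ray. ∎

## B. Proofs of Theorems 1–4 and Proposition 5

### B.1 From computations to switch systems

For a Boolean circuit C on m bits, let G(C) be the graph of its satisfying assignments. Two assignments are adjacent if they differ in one bit. The next lemma uses the gates of [HD05] and the redundant terms familiar from hazard-free circuits [Huf57].

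**LEMMA 10.** *From C one can construct in polynomial time a switch system containing m two-position bit switches, and from a non-isolated vertex β of G(C) a legal state σ(β) whose bit switches read β, such that:*

*(a) in every legal state, the bit switches read a vertex of G(C);*

*(b) if β and β′ lie in one component, then σ(β) and σ(β′) are joined by steps.*

PROOF. Let Cᵢ be the conjunction of two copies of C, with bit i replaced by 0 in one and by 1 in the other. Write D = C₁ ∨ … ∨ C_m as a circuit of AND gates and binary OR gates on literals, with separate gates for each Cᵢ. The constant 1 is an AND with no inputs, and the constant 0 is an AND of two opposite literals. Then D implies C, and no true gate of Cᵢ reads bit i.

The *off* position of a literal is the position of its bit switch that makes it false. An AND gate is a switch with positions (off, on). Its on position conflicts with the off position of each input. An OR gate is a switch with positions (1, off, 2). Its position s conflicts with the off position of input s.

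Take two copies of D on the same bit switches. Add a master switch with positions 1 and 2, where position s conflicts with the off position of the output of copy s.

In a legal state, every gate that is not off is true, by induction through the circuit. The master switch keeps one output from being off. This proves (a).

Suppose that Cᵢ(β) = 1. Define a state S(β, i, s) with the master at s and the other copy entirely off. In copy s, turn on the true gates of Cᵢ and the OR gates on the path from Cᵢ to the output. Each OR gate that is on points to its first input that is on. This state is legal, and flipping bit i is a step to S(β′, i, s), where β′ is the resulting assignment.

If also C_{i′}(β) = 1, we can pass from S(β, i, s) to S(β, i′, 3−s). Turn on the other copy from the inputs upward, move the master, and turn off the first copy from the output downward. So all these states for one β are joined by steps. Let σ(β) be S(β, i, 1) for the least admissible i. Then (b) follows. ∎

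Now let 𝓛 be in PSPACE, and fix an input length. Take a deterministic polynomial-space machine for 𝓛 with a unique accepting configuration s₊ and a unique rejecting configuration s₋. Encode configurations as strings of a fixed length and even parity. Let f be the successor map, extended so that it fixes s₊, s₋ and all strings that encode no configuration.

The circuit C reads two registers, an *active* bit for each, and two bits acc and rej. It accepts exactly when:

- at least one register is active, and each active register has even parity;
- if both are active, they are equal or one is the successor of the other;
- if acc = 1, each active register holds s₊;
- if rej = 1, each active register holds s₋.

The *fate* of a string records whether iterating f leads to s₊, to s₋, or to neither. The active registers of a vertex have the same fate. By parity, an edge cannot alter an active register, so adjacent vertices share an active register with the same content. Hence fate is constant on each component of G(C).

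Conversely, we can follow the machine within G(C). Load the successor into the inactive register bit by bit, activate that register, and deactivate the other. A copy can be loaded in the same way.

Define vertices β_w, β₊ and β₋ in which only the first register is active. Both registers hold the initial configuration on w, or s₊, or s₋, respectively. Set acc = 1 only in β₊, and rej = 1 only in β₋. None of these vertices is isolated. We have shown:

(∗) *The vertex β_w is connected to β₊ if w ∈ 𝓛, and to β₋ otherwise. Throughout the component of β₊ we have rej = 0. Throughout the component of β₋ we have acc = 0.*

### B.2 Proofs of Theorems 1 and 2

Apply Lemma 10 to C, take "rej = 0" as the lock position, and build the chain of Section 4. Let v, v₊ and v₋ be the normal placements for β_w, β₊ and β₋. By (∗) and Lemmas 8(b) and 10(b), v is in the class of v₊ if w ∈ 𝓛, and in the class of v₋ otherwise. By Lemma 9, the class of v₋ contains the extended conformation.

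Every conformation reachable from v₊ is a placement whose bits lie in the component of β₊. Indeed, such a placement has rej = 0, so its key site is occupied by Lemma 8(a). By Lemma 7, the next move gives a placement and changes at most one bit. By Lemmas 8(a) and 10(a), the new bits again form a vertex of G(C), which is thus in the same component.

So the class of v₊ does not contain the extended conformation. From v, exactly one of v₊ and the extended conformation is reachable, and it is v₊ precisely when w ∈ 𝓛. This proves Theorem 2 with v′ = v₊.

Since PSPACE is closed under complement, it also proves the hardness in Theorem 1. Membership in PSPACE follows by guessing the moves one at a time and applying Savitch's theorem [Sav70].

For the lower bound on pathways, replace the machine by a counter that runs from 0 to 2^q − 1, with the last value playing the role of s₋. The chain has n = q^{O(1)} residues, and its initial placement can be extended. The conformation remains a placement at least until rej = 1. During that time, one move changes the smallest value held by an active register by at most 1. So at least 2^q − 1 moves are needed. ∎

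### B.3 Proof of Theorem 3

Add to the system of Lemma 10 an *output switch* with positions (fold, wait, unfold). Let fold conflict with "acc = 0", and let unfold conflict with "rej = 0". Take wait as the lock position. Let v be the normal placement for σ(β_w) with the output at wait.

The output switch is a flap R₂ on some track a of neck 1. Assign fold to c₁, wait to c₂, and unfold to B_R. If c₂ is the groove at (x, z), the flap residue in row a then lies at

 (x+1, a, z−1), (x, a, z), (x+1, a, z+1),

respectively. Label this residue H, and also the scaffold residues at (x, a, z−1) and (x+2, a, z−1). Label all others P. The sequence depends only on the length of w.

No two H residues are consecutive, and the three positions have energies −2, −1 and 0. The two scaffold H residues have indices of equal parity, so they are adjacent in no conformation. Hence −2 is the minimum energy. A placement with the output at fold lies in 𝓕, and one with the output at unfold lies in 𝓤.

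Until the output switch first moves, the key site is occupied. As in B.2, the conformation remains a placement whose bits lie in the component of β_w. Its energy is −1, so it is in neither macrostate. By (∗) and Lemma 8(a), the first move of the output switch can only be to fold if w ∈ 𝓛, and only to unfold otherwise. By Lemmas 8(b) and 10(b) that move can be reached, so it occurs almost surely. This proves item 3.

The normal placements for σ(β₊) with output fold and for σ(β₋) with output unfold both leave the lock position unoccupied. By Lemma 9, both are in the class of the extended conformation. The first is in 𝓕, and v is connected to one of them. This proves item 2. ∎

### B.4 Proof of Theorem 4

We use a consequence of the commute-time identity [LPW09, Chapter 10]. In a finite reversible chain with stationary distribution π, let u₀, …, u_d be a path. The expected time to go from u₀ to u_d is at most

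 Σᵢ 1 / (π(uᵢ) P(uᵢ, uᵢ₊₁)).  (3)

Take the chain of B.2, start at v, and let 𝓕 = {v₊} and 𝓤 = {v₋}. Use the distance potential of the scaffold residues, with v as the reference conformation. We may assume that the instance is large.

Let V be the number of sites in the box. The scaffold has at least 7V/8 residues, and n ≤ V. A plane contains at most V/8 sites of the box. The number of flaps is φ = O(V/W) = o(n).

Placements have energy 0. Conversely, suppose that a conformation has energy less than n/4. Then more than 3V/8 scaffold residues belong to no violated pair. Four of them are not coplanar, and the distances to these four determine the whole scaffold up to a lattice symmetry. So the conformation is a placement. Consequently, each simulation step leaves the set of placements with probability at most exp(−n/(4k_BT)).

Next we check that a move between placements changes at most one flap. A move confined to a bounded number of consecutive residues leaves four non-coplanar scaffold residues in place, and hence the whole scaffold. Distinct flaps are Ω(W) apart along the chain, so the move affects at most one.

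For a pivot, regard the longer side as fixed. It contains four non-coplanar scaffold residues, so again the scaffold stays in place. The symmetry applied to the shorter side therefore fixes the scaffold residues of that side. Suppose that this side contains a flap residue.

- If it is a suffix, it contains the whole sleeve, and the symmetry is the identity.
- If it is a prefix, it contains the first hairpin, which spans the plane z = 0. A nontrivial symmetry must be the reflection in that plane, and the prefix must lie within layer 0. The reflection fixes front slots and sends up slots into the sleeve.

So a pivot between placements changes no flap.

As long as the simulation stays among placements, its bits therefore stay in the component of β_w. By (∗) it cannot reach the wrong target. Reject all moves that leave the placements. The resulting chain is symmetric, has at most 3^φ states, and has a path of 90° moves to the correct target. By (3), its expected hitting time is at most 9^φ n^{O(1)}.

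Hence the actual simulation leaves the placements before reaching the correct target with probability at most

 9^φ n^{O(1)} exp(−n/(4k_BT)) = e^{−Ω(n)}. ∎

### B.5 Proof of Proposition 5

There are at most 6ⁿ conformations up to translation. Make 𝓕 and 𝓤 absorbing, and let Q be the resulting transition matrix. If the class of v misses both sets, then τ(v) = Q^t(v, 𝓕) = 0 for all t. Otherwise (3) bounds the expected absorption time by 2^{p(n)} for a polynomial p. By Markov's inequality, Q^t(v, 𝓕) is within 2^{−b−1} of τ(v) for t = 2^{p(n)+b+1}.

Compute the entries of Q^t by recursive squaring, rounding down and recomputing each entry when it is needed. A squaring at most doubles the maximum row-sum error, apart from its own rounding error. Polynomially many bits therefore suffice. The recursion has polynomial depth, and each level stores only a few conformations and a partial sum. ∎
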